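\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tT}{\mathrm{T}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\begin{document}
\title{Frame Soft Shrinkage and the Cost of Changing the Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be the analysis operator of a Parseval frame of $\R^d$ and $f$ the convex function with $\prox_f=T^\tT S_\lambda T$. We show that this explicit formula is tied to the step size one. Our frames consist of the cyclic shifts of fixed finite filters satisfying two nondegeneracy conditions. They include the B-spline framelets of order at least two and all undecimated Daubechies frames except the one-level Haar frame.

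For $\gamma$ in a compact subset of $(0,\infty)$ and $d\ge CL\log W$, the least uniform error with which soft shrinkage networks of depth $L\ge3$ and sufficiently large fan-in $W$ approximate $\prox_{\gamma f}$ is $\gamma\lambda\,\rho^{\Theta(L\log W)}$, where $\rho=1-\min\{\gamma,1/\gamma\}$. Further, for algebraic filters and fixed algebraic $\gamma\neq1$, an exact network of any depth with algebraic weights needs $2^{\Omega(d)}$ digits in the denominators of its weights. Both lower bounds have counterparts for the analysis $\ell_1$ problem.
\end{abstract}

\section{Introduction}

Soft shrinkage of frame coefficients is a standard denoising step in iterative reconstruction methods. Let $T\in\R^{n\times d}$ satisfy $T^\tT T=I_d$. For $n=d$, the frame shrinkage operator $T^\tT S_\lambda T$ solves the analysis problem
\begin{equation}\label{eq:analysis}
\argmin_{y\in\R^d}\Bigl\{\tfrac12\|x-y\|_2^2+\lambda\|Ty\|_1\Bigr\},\qquad\lambda>0 .
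\end{equation}
For redundant frames, Hasannasab, Neumayer, Plonka, Setzer, Steidl and Geppert \cite{source} remark that no analytic expression for this minimizer is known. They prove that frame shrinkage is nevertheless the proximity operator of an explicit convex function $f$, see also \cite{GP,PPNN}. For Parseval frames, $f$ is the penalty of the balanced approach \cite{CCS}. The construction has since been developed into a calculus of proximal compositions \cite{Comb}.

A splitting algorithm with regularizer $f$ and step size $\gamma$ calls $\prox_{\gamma f}$. For an orthonormal basis this is $T^\tT S_{\gamma\lambda}T$, but for a redundant frame the latter is in general the proximity operator of a different function. The restriction to step size one is familiar from Plug-and-Play methods with proximal denoisers \cite{HLP}. We ask whether the result of \cite{source} extends to $\gamma\ne1$ if we allow several layers of shrinkage, with arbitrary linear maps and thresholds adapted to $T$, $\lambda$ and $\gamma$.

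We answer this for shift-invariant frames generated by fixed finite filters that are admissible in the sense of Definition~\ref{def:adm}. Let $E_\gamma(L,W)$ be the least uniform error with which a shrinkage network of depth $L$ and fan-in $W$ approximates $\prox_{\gamma f}$. For $\gamma$ in a compact subset of $(0,\infty)$, $L\ge3$, $W\ge W_0$ and $d\ge CL\log W$, we prove
\begin{equation}\label{eq:law}
\gamma\lambda\,\rho^{\,CL\log W}\le E_\gamma(L,W)\le\gamma\lambda\,\rho^{\,cL\log W},
\qquad\rho\coloneqq1-\min\{\gamma,1/\gamma\}.
\end{equation}
The constants are uniform as $\gamma\to1$, and both sides vanish exactly in the case $\gamma=1$ treated in \cite{source}. For every other step size, and for \eqref{eq:analysis}, an exact network of polynomial size needs depth $\Omega(d/\log d)$. If the filters, the step size and the weights are algebraic, then even unlimited depth does not give a short formula, because the denominators of the weights must have exponentially many digits in total.

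The closest earlier lower bounds are the exponentially long solution paths for complementarity problems \cite{Murty}, support vector machines \cite{GJM} and the lasso \cite{MY}. We borrow their idea of doubling a path at every stage. Those examples use matrices designed for the purpose. Our matrix is prescribed by the frame, is banded, and may be arbitrarily close to the identity, so the doubling has to be produced by the input alone. We pass from oscillations to network size by the counting argument of Telgarsky \cite{Tel}. Size bounds at unlimited depth are known for monotone and input-convex networks \cite{HL}, and an arithmetic argument based on rational independence gives a tradeoff between depth and width in \cite{KM}. On the positive side, univariate total variation denoising has a min-max formula of polynomial length \cite{Chat}. We know of no earlier lower bound for $\prox_{\gamma f}$.

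Our bounds concern the worst-case error of networks that do not multiply or divide two data-dependent quantities. The one-level Haar frame is not covered. We also leave open whether a deep exact network of polynomial size exists when arbitrary real weights are free of charge.

Section~\ref{sec:prelim} fixes the setting and gives a dual description of $\prox_{\gamma f}$. Section~\ref{sec:main} contains the proof of \eqref{eq:law}, the bound for exact formulas, and the application to spline and wavelet frames.

\section{Preliminaries}\label{sec:prelim}

For $\tau\ge0$, let $S_\tau(t)\coloneqq\sgn(t)\max\{|t|-\tau,0\}$ and $C_\tau(t)\coloneqq t-S_\tau(t)$. Both act componentwise on vectors. For a convex function $F\colon\R^d\to\R$ we write $\prox_F(x)\coloneqq\argmin_y\{\frac12\|x-y\|_2^2+F(y)\}$. We use the Parseval case of \cite[Thm.~3.2]{source}.

\begin{thm}\label{thm:source}
Let $T\in\R^{n\times d}$ with $T^\tT T=I_d$ and let $\lambda>0$. Then $T^\tT S_\lambda T=\prox_f$ for the convex function
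\[
f(y)\coloneqq\min_{z\in\mathcal N(T^\tT)}\Bigl\{\lambda\|Ty+z\|_1+\tfrac12\|z\|_2^2\Bigr\}.
\]
\end{thm}

For $0<\gamma<\infty$, put $P_\gamma\coloneqq\prox_{\gamma f}$, define $\rho$ as in \eqref{eq:law}, and set
\[
M\coloneqq\frac{I_n+(\gamma-1)TT^\tT}{\max\{1,\gamma\}},\qquad
\theta\coloneqq\min\{1,\gamma\},\qquad\mu\coloneqq\gamma\lambda .
\]
To treat \eqref{eq:analysis} at the same time, we denote its solution by $P_\infty(x)$. For $\gamma=\infty$ we set $M\coloneqq TT^\tT$, $\theta\coloneqq1$, $\rho\coloneqq1$ and $\mu\coloneqq\lambda$. In all cases the eigenvalues of $M$ lie in $\{1-\rho,1\}$, so its entries have modulus at most one. Off the diagonal, $M$ agrees with $\sgn(\gamma-1)\rho\,TT^\tT$.

\begin{lemma}\label{lem:dual}
Let $\gamma\in(0,\infty]$, $x\in\R^d$ and $p\in[-\mu,\mu]^n$. Suppose that $g\coloneqq Mp-\theta Tx$ satisfies for all $i$
\begin{equation}\label{eq:kkt}
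g_i>0\ \Rightarrow\ p_i=-\mu,\qquad g_i<0\ \Rightarrow\ p_i=\mu .
\end{equation}
Then $P_\gamma(x)=x-T^\tT p$. For $\gamma<\infty$, there is exactly one such vector $p=p(x)$.
\end{lemma}

\begin{proof}
Put $y\coloneqq x-T^\tT p$. If $\gamma=\infty$, then $g=-Ty$, and \eqref{eq:kkt} says that $p\in\lambda\,\partial\|\cdot\|_1(Ty)$. Hence $y$ solves \eqref{eq:analysis}.

If $\gamma<\infty$, then \eqref{eq:kkt} characterizes the minimizer of the strictly convex function $\frac12\langle p,Mp\rangle-\theta\langle p,Tx\rangle$ on $[-\mu,\mu]^n$. For each $s>0$ it is equivalent to $p=C_\mu(p-sg)$. The choice $s=\max\{1,\gamma\}$ gives $p=\gamma C_\lambda(Tu)$ with $u\coloneqq y+T^\tT p/\gamma$. Therefore $T^\tT S_\lambda(Tu)=u-T^\tT p/\gamma=y$. Theorem~\ref{thm:source} yields $u-y\in\partial f(y)$, that is, $x-y\in\gamma\,\partial f(y)$.
\end{proof}

A \emph{shrinkage network} $\Phi$ has a finite sequence of units. Each unit applies some $S_\tau$, $\tau\ge0$, to an affine combination of input coordinates and earlier units. Each output coordinate is an affine combination of input coordinates and units. The linear coefficients of these combinations are the \emph{weights}. The network has \emph{fan-in} $W$ if every combination involves at most $W$ variables, and \emph{depth} $L$ if every path contains at most $L$ units. Weights, biases and thresholds are arbitrary real numbers, and the connections need not be local. We define
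\[
E_\gamma(L,W)\coloneqq\inf_\Phi\,\sup_{x\in\R^d}\|\Phi(x)-P_\gamma(x)\|_\infty ,
\]
where $\Phi$ ranges over the networks of depth $L$ and fan-in $W$. Our lower bounds and their proofs remain valid if ReLU units are admitted as well.

From now on we fix nonzero real filters $h^1,\dots,h^\nu$ with
\begin{equation}\label{eq:uep}
\sum_{k=1}^\nu|h^k(z)|^2=1\quad\text{for }|z|=1,\qquad\text{where } h(z)\coloneqq\sum_{i=0}^{\ell}h_iz^i .
\end{equation}
We assume that $h^k_0\neq0$ for all $k$ and that the largest degree is $\ell\ge1$. For $d>2\ell$, the $n=\nu d$ rows of $T$ are all cyclic shifts of these filters in $\R^d$, whose coordinates we number from $0$. Then $T^\tT T=I_d$. The coefficient of $z^\ell$ in \eqref{eq:uep} gives $\sum_kh_0^kh_\ell^k=0$. Hence there are always two filters $a,b$ in the bank with
\begin{equation}\label{eq:sign}
a_0a_\ell b_0b_\ell<0 .
\end{equation}
This consequence of tightness will produce the oscillations of $P_\gamma$.

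\begin{definition}\label{def:adm}
The filter bank is \emph{admissible} if $a,b$ with \eqref{eq:sign} can be chosen such that
\begin{itemize}
\item[(A1)] $\sum_ia_ia_{i+\sigma}\neq0$ for some $0<\sigma<\ell$;
\item[(A2)] $\operatorname{span}\{a,b\}$ contains neither the unit impulses $e_0,e_\ell$ nor a shift of a third filter of the bank.
\end{itemize}
\end{definition}

By (A1), we can fix an index $0<j<\ell$ with $a_j\ne0$. Let $\alpha\in(0,1]$ be the smallest modulus of a nonzero entry of $a$ or $b$. For an index set $J$, we write $T_J$ for the corresponding rows of $T$ and $M_{JJ}$ for the principal submatrix of $M$.

\section{On the interplay between step size and network size}\label{sec:main}

We first determine the approximation error, then turn to exact formulas of arbitrary depth, and finally check admissibility for the classical frames.

\subsection{Main Result}

In this subsection, constants in $O(\cdot)$ depend only on the filters. Let $m\ge1$ and $d\ge(2m+3)\ell$, and consider the blocks $I_s\coloneqq\{s\ell,\dots,(s+1)\ell\}$ for $s=0,\dots,2m$. We call the shift of $a$ supported in $I_{2k}$ the $k$-th \emph{link}, $k=0,\dots,m$. We call the shifts of $a$ and $b$ supported in $I_{2k-1}$ the $k$-th \emph{pair}, $k=1,\dots,m$. Let $J$ index these $3m+1$ rows of $T$. The next lemma allows us to keep $p_i$ at $\pm\mu$ for all $i\notin J$.

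\begin{lemma}\label{lem:chain}
For an admissible bank, $T_J$ has a right inverse $D$ with $\|D\|_{\infty\to\infty}=O(1)$. Moreover, there is $\bar x\in\R^d$ with $\|\bar x\|_\infty=O(1)$, $T_J\bar x=0$ and $|(T\bar x)_i|\ge1$ for all $i\notin J$.
\end{lemma}

\begin{proof}
1.~By \eqref{eq:sign} we have $a_0b_\ell\ne a_\ell b_0$. Hence the two coefficients of each pair can be prescribed through the two end samples of its block. Afterwards, the coefficient of the $k$-th link can be prescribed through the sample $2k\ell+j$, where all other rows of $T_J$ vanish. This defines $D$.

2.~We show that no further row of $T$ lies in the row space of $T_J$. Let $t$ be a row of $T$ in this space. Since $d\ge(2m+3)\ell$, its support is a subset of $\{0,\dots,(2m+1)\ell\}$ of diameter at most $\ell$. Write $t=\sum_st^{(s)}$, where $t^{(s)}$ is a combination of the rows chosen in $I_s$. Let $s$ and $s'$ be the first and last index of a nonzero summand, and suppose that $s<s'$. By (A2), $t$ is nonzero at a point below $(s+1)\ell$ and at a point above $s'\ell$. This is impossible if $s'\ge s+2$. If $s'=s+1$, then one of the two summands is a multiple of a link. Thus $t$ is also nonzero at $s\ell$ or at $(s+2)\ell$, and the diameter again exceeds $\ell$. Hence there is only one summand. By (A2) and the linear independence of $a$ and $b$, the row $t$ is one of the chosen rows.

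3.~Put $X\coloneqq I_d-DT_J$. The matrices $T$, $D$, $X$ and $TX$ have $O(1)$ nonzero entries in each row and column, and these entries belong to a finite set independent of $m$ and $d$. By Step~2, the $i$-th row of $TX$ vanishes if and only if $i\in J$. Choose $\xi_0,\dots,\xi_{d-1}$ successively. When choosing $\xi_k$, require $|(TX\xi)_i|\ge1$ for all rows $i$ whose last nonzero entry is in column $k$. This excludes $O(1)$ intervals of length $O(1)$, so we can take $\xi_k=O(1)$. Then $\bar x\coloneqq X\xi$ has the stated properties.
\end{proof}

\begin{thm}\label{thm:lower}
Let the bank be admissible, $\gamma\in(0,\infty]\setminus\{1\}$ and $L,W\ge1$. Put $m\coloneqq\lceil(L+1)\log_2(3W)\rceil$ and assume $d\ge(2m+3)\ell$. Then every shrinkage network $\Phi$ of depth $L$ and fan-in $W$ satisfies
\[
\max_{\|x\|_\infty\le K\mu/\theta}\|\Phi(x)-P_\gamma(x)\|_\infty\ \ge\ \alpha\mu\Bigl(\frac{\alpha^4\rho^2}{12}\Bigr)^{m},
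\]
where $K$ depends only on the filters.
\end{thm}

\begin{proof}
We construct a line segment along which one coordinate of $x-P_\gamma(x)$ traverses the same interval $2^m$ times.

1.~In $M_{JJ}$, every link has the same diagonal entry $\delta$ and every pair has the same diagonal block $B\in\R^{2\times2}$. The $k$-th pair is coupled to link $k-1$ and to link $k$ by the vectors
\[
u=\pm\rho\,a_\ell\,(a_0,b_0)^\tT\quad\text{and}\quad w=\pm\rho\,a_0\,(a_\ell,b_\ell)^\tT ,
\]
respectively, and there are no other couplings. By \eqref{eq:sign}, $u_1u_2w_1w_2<0$. Changing the signs of rows in the pairs affects neither this product, nor $P_\gamma$, nor the validity of Lemma~\ref{lem:chain}. We may therefore assume
\[
u_1,u_2\ge\eta,\qquad|w_1|,|w_2|\ge\eta,\qquad w_1w_2<0,\qquad\text{where }\eta\coloneqq\alpha^2\rho\in(0,1].
\]
Put $R_k\coloneqq(12/\eta^2)^k$ and $|w|\coloneqq(|w_1|,|w_2|)^\tT$. For $t\in\R$, let $r(t)\in\R^J$ have the entry $3R_k$ at link $k<m$, the entry $t$ at link $m$, and the entries $-\frac12R_k|w|$ at the $k$-th pair.

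2.~Fix $\pi\in\{1,2\}^m$ and $s\in[-1,1]$. We define $q=q_\pi(s)\in\R^J$ with entries $z_k\in\R$ at the links and $y_k\in\R^2$ at the pairs. Start with $z_0\coloneqq s$ and the auxiliary value $y_0\coloneqq0$. For $k=1,\dots,m$ and $i\coloneqq\pi_k$, set
\[
y_k\coloneqq\frac{3R_{k-1}-\delta z_{k-1}-\langle w,y_{k-1}\rangle}{u_i}\,e_i,\qquad
c_k\coloneqq By_k+z_{k-1}u,\qquad
z_k\coloneqq-\frac{c_{k,i}+\frac12R_k|w_i|}{w_i},
\]
where $e_1,e_2$ are the unit vectors of $\R^2$. We claim that $|z_k|\le R_k$ and $\|y_k\|_1\le R_k$. This holds for $k=0$. If it holds for $k-1$, then the numerator of $y_k$ lies in $[R_{k-1},5R_{k-1}]$. Consequently,
\begin{equation}\label{eq:ind}
0<y_{k,i}\le\frac{5R_{k-1}}{\eta},\qquad
\frac{|c_{k,l}|}{|w_l|}\le\frac{6R_{k-1}}{\eta^2}=\frac{R_k}2\quad(l=1,2),
\end{equation}
which gives the claim for $k$. Finally, put $t_\pi(s)\coloneqq\delta z_m+\langle w,y_m\rangle$. This is an affine function of $s$ with $|t_\pi(s)|\le2R_m$.

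By construction, the residual $M_{JJ}q-r(t_\pi(s))$ vanishes at all links. At the $k$-th pair it equals $v_k\coloneqq c_k+z_kw+\frac12R_k|w|$, whose component $\pi_k$ vanishes. Since $w_1w_2<0$, we obtain from \eqref{eq:ind} that
\[
\frac{v_{k,1}}{|w_1|}+\frac{v_{k,2}}{|w_2|}=\frac{c_{k,1}}{|w_1|}+\frac{c_{k,2}}{|w_2|}+R_k\ge0 .
\]
Thus the residual is nonnegative, and it can be positive only at members of pairs where $q$ is zero.

3.~Let $p^0\in\R^n$ be $0$ at the links, $-\mu$ at the pairs, and $\mu\sgn((T\bar x)_i)$ at $i\notin J$. With $\varepsilon\coloneqq\mu/R_m$ and a constant $K'$ to be chosen, define
\[
x(t)\coloneqq\theta^{-1}\Bigl(D\bigl((Mp^0)_J+\varepsilon r(t)\bigr)+K'\mu\bar x\Bigr),\qquad|t|\le2R_m .
\]
This segment does not depend on $\pi$ or $s$. Extend $q_\pi(s)$ by zero, and put $p\coloneqq p^0+\varepsilon q_\pi(s)\in[-\mu,\mu]^n$ and $t\coloneqq t_\pi(s)$. On $J$, the vector $g=Mp-\theta Tx(t)$ is $\varepsilon$ times the residual of Step~2, so \eqref{eq:kkt} holds there. Since $\|\varepsilon r(t)\|_\infty\le2\mu$ and $M$ has $O(1)$ nonzero entries per row, we have $g_i=-K'\mu(T\bar x)_i+O(\mu)$ for $i\notin J$. Hence \eqref{eq:kkt} holds for all $i$ once $K'$ is a sufficiently large constant depending only on the filters. Then $\|x(t)\|_\infty=O(\mu/\theta)$ on the whole segment, and Lemma~\ref{lem:dual} gives
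\begin{equation}\label{eq:line}
x(t)-P_\gamma(x(t))-T^\tT p^0=\varepsilon\,T_J^\tT q_\pi(s)\qquad\text{for }t=t_\pi(s).
\end{equation}

4.~The matrix $T_J^\tT$ is injective, so $t$ determines $q_\pi(s)$ by \eqref{eq:line}. In turn, $q_\pi(s)$ determines $s=z_0$ and, by \eqref{eq:ind}, also $\pi$. Therefore the $2^m$ intervals $t_\pi([-1,1])$ are pairwise disjoint. The $j$-th coordinate of \eqref{eq:line} equals $\varepsilon a_js$.

Suppose that the error of $\Phi$ is smaller than $\varepsilon|a_j|$ on the segment. Then
\[
\varphi(t)\coloneqq\bigl(x(t)-\Phi(x(t))-T^\tT p^0\bigr)_j
\]
has strictly opposite signs at the two ends of each of these intervals. It thus alternates in sign on $2^m+1$ points and has at least $2^m$ affine pieces. On the other hand, an affine combination of $W$ functions with at most $N$ pieces has at most $WN$ pieces, and applying $S_\tau$ at most triples this number. So $\varphi$ has at most $W(3W)^L<2^m$ pieces, a contradiction. Since $\varepsilon|a_j|\ge\alpha\mu(\eta^2/12)^m$, the assertion follows.
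\end{proof}

In particular, a network with $\Phi=P_\gamma$ must violate the assumption on $d$. Hence it satisfies
\begin{equation}\label{eq:exact}
(3W)^{L+1}>2^{\,d/(2\ell)-5/2},
\end{equation}
however close $\gamma\neq1$ is to one.

For the upper bound we need to solve small subproblems in constant depth. Switching between affine pieces by steep ramps is a standard device. The telescoping sum below keeps the error small also where several pieces meet.

\begin{lemma}\label{lem:glue}
Let $\R^s$ be covered by $N$ closed polyhedra, each given by at most $r$ inequalities, and let $\varphi\colon\R^s\to\R$ be bounded and affine on each of them. Then $\varphi$ is a uniform limit of shrinkage networks of depth $3$ and fan-in $\max\{s,2r,4N\}$.
\end{lemma}

\begin{proof}
We may assume that $0\le\varphi\le1$ and that the polyhedra $Z_i=\{\xi:l_{ik}(\xi)\le0\text{ for all }k\}$ are nonempty. Let $\varphi_i$ be affine with $\varphi=\varphi_i$ on $Z_i$. The ramp
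\[
\chi(t)\coloneqq\min\{1,\max\{0,t\}\}=S_0(t)-S_{1/2}(t-\tfrac12)
\]
costs two parallel units. For $A>0$, set
\[
y_i\coloneqq\chi(\varphi_i),\qquad\omega_i\coloneqq\chi\Bigl(1-\sum_k\chi(Al_{ik})\Bigr),\qquad
\Phi\coloneqq\sum_{i=1}^N\bigl(\chi(y_i-\zeta_{i-1})-\chi(y_i-\zeta_i)\bigr),
\]
where $\zeta_i\coloneqq\omega_1+\dots+\omega_i$ and $\zeta_0\coloneqq0$. This network has the stated depth and fan-in.

If $\omega_i(\xi)>0$, then $l_{ik}(\xi)<1/A$ for all $k$. By Hoffman's theorem \cite{Hoff}, the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. Moreover, $y_i-\varphi$ is Lipschitz continuous and vanishes on $Z_i$. Given $\epsilon>0$, we can therefore choose $A$ such that $|y_i-\varphi|\le\epsilon$ wherever $\omega_i>0$.

The $i$-th summand of $\Phi$ is the length of $[\zeta_{i-1},\zeta_i]\cap[0,y_i]$, which is zero if $\omega_i=0$. Since the polyhedra cover $\R^s$, we have $\zeta_N\ge1$. Summing the lengths gives $|\Phi-\varphi|\le\epsilon$.
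\end{proof}

We combine the lemma with an overlapping Schwarz iteration. That such iterations improve exponentially with the overlap is known for general constrained quadratic programs \cite{SAZ}. We prove the estimate in the form needed here.

\begin{thm}\label{thm:upper}
For every filter bank with \eqref{eq:uep} and every $\Gamma>1$, there are $c,W_0>0$ such that
\[
E_\gamma(L,W)\le\gamma\lambda\,\rho^{\,cL\log W}
\]
for all $\gamma\in[1/\Gamma,\Gamma]$, $\lambda>0$, $d>2\ell$, $L\ge3$ and $W\ge W_0$.
\end{thm}

\begin{proof}
1.~Fix $k\ge1$ and a row index $i$. Let $\Omega_s$ be the set of rows whose shift has cyclic distance at most $s\ell$ from that of row $i$. Then $M$ couples $\Omega_s$ only to $\Omega_{s+1}$. For $\tilde p\in\R^n$, let $\hat p$ be the unique vector that agrees with $\tilde p$ outside $\Omega_k$, and that on $\Omega_k$ takes values in $[-\mu,\mu]$ and satisfies \eqref{eq:kkt}. Define $\Psi(\tilde p,x)_i\coloneqq\hat p_i$.

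On $\Omega_k$, both $\hat p$ and $p(x)$ solve $p=C_\mu((I_n-M)p+\theta Tx)$. Their difference $v$ thus satisfies $|v_l|\le|((I_n-M)v)_l|$ for $l\in\Omega_k$. Let $V_s$ be the Euclidean norm of $v$ on $\Omega_s$. From $\|I_n-M\|_2\le\rho$ and $|\Omega_{k+1}\setminus\Omega_k|\le2\nu\ell$ we get
\[
V_s\le\rho V_{s+1}\quad(0\le s\le k),\qquad V_{k+1}\le V_k+\sqrt{2\nu\ell}\,\|\tilde p-p(x)\|_\infty .
\]
Since $|v_i|\le V_0$ and $i$ was arbitrary, it follows that
\[
\|\Psi(\tilde p,x)-p(x)\|_\infty\le\frac{\sqrt{2\nu\ell}}{1-\rho}\,\rho^{k+1}\,\|\tilde p-p(x)\|_\infty .
\]
Start from $\tilde p=0$, apply $\Psi(\cdot,x)$ exactly $\lfloor L/3\rfloor$ times, and return $x-T^\tT\tilde p$. We have $\|T^\tT\|_{\infty\to\infty}\le\sqrt{2\nu\ell}$. Since $\rho\le1-1/\Gamma$, there is $k_0$ depending only on $\Gamma$ and the filters such that $2\nu\ell\rho^{k+1}/(1-\rho)\le\rho^{k/2}$ for $k\ge k_0$. For these $k$, the error is at most $\mu\rho^{k\lfloor L/3\rfloor/2}\le\mu\rho^{kL/10}$.

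2.~The bounded function $\Psi_i$ depends on $O(k)$ entries of $x$ and $\tilde p$. Assign to each $l\in\Omega_k$ one of the equations $\hat p_l=\mu$, $\hat p_l=-\mu$ or $g_l=0$. As $M$ is positive definite, each assignment determines an affine candidate for $\hat p$. This candidate is correct on a polyhedron given by at most $2|\Omega_k|$ inequalities, and these $N\le3^{\nu(2k\ell+1)}$ polyhedra cover the space. By Lemma~\ref{lem:glue}, each application of $\Psi$ can be realized in depth $3$ with arbitrarily small uniform error. By the contraction estimate of Step~1, these errors change the final bound arbitrarily little.

We substitute the affine outputs of each stage into the next one. The resulting network has depth $L$ and fan-in $O(kN)\le2^{C_1k}$, where $C_1$ depends only on the filters. The choice $k=\lfloor\log_2(W)/C_1\rfloor$ finishes the proof.
\end{proof}

For $\rho\le1-1/\Gamma$, the constants $\alpha$ and $\alpha^4/12$ are bounded below by a fixed power of $\rho$. Thus the two theorems match.

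\begin{corollary}\label{cor:law}
For every admissible bank and every $\Gamma>1$, there are $c,C,W_0>0$ such that \eqref{eq:law} holds for all $\gamma\in[1/\Gamma,\Gamma]$, $\lambda>0$, $L\ge3$, $W\ge W_0$ and $d\ge CL\log W$.
\end{corollary}

Note that $L$ steps of the plain iteration $p\mapsto C_\mu((I_n-M)p+\theta Tx)$, started at $0$, form a network of depth $L$ and bounded fan-in. The nested sets $\Omega_s$ show as above that its error is $O(\mu\sqrt L\,\rho^L)$. In the range of Corollary~\ref{cor:law}, no choice of weights at bounded fan-in improves the exponent of this iteration by more than a constant factor.

\subsection{Exact Formulas of Arbitrary Depth}

The bound \eqref{eq:exact} leaves room for small exact networks of depth proportional to $d$. These meet an arithmetic obstruction. The \emph{denominator} of an algebraic number $\xi$ is the least integer $q\ge1$ such that $q\xi$ is an algebraic integer. We force large denominators by a small Cauchy determinant, following the idea of Nair's proof of Chebyshev-type bounds for the primes \cite{Nair}.

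\begin{thm}\label{thm:digits}
Let the bank be admissible with algebraic entries, and let $\gamma\ne1$ be a positive algebraic number or $\gamma=\infty$. There are $c,d_0>0$, depending only on $\gamma$ and the filters, with the following property. If $d\ge d_0$ and a shrinkage network of any depth and fan-in with algebraic weights equals $P_\gamma$, then the product $Q$ of the denominators of its weights, taken over all connections, satisfies $\log Q\ge2^{cd}$.
\end{thm}

\begin{proof}
In this proof, constants may also depend on $\gamma$.

1.~We identify a finite set $J\subset\mathbb Z$ with the corresponding shifts of $a$ and assume $d\ge\operatorname{diam}J+3\ell$. A combination in which at least two shifts occur has a support of diameter greater than $\ell$. Hence the shifts are linearly independent and, by (A2) and \eqref{eq:sign}, their span contains no other row of $T$. The matrix $M_{JJ}=(\beta_{|i-k|})_{i,k\in J}$ is positive definite. Here the $\beta_i$ do not depend on $d$, we have $\beta_\ell\ne0$, and $\beta_i=0$ for $i>\ell$. Moreover, $\beta_0>2|\beta_\ell|$. For $\gamma=\infty$ this follows from $a_j\ne0$. For $\gamma<\infty$, the tridiagonal matrices belonging to $J=\{0,\ell,\dots,k\ell\}$ give $\beta_0-2|\beta_\ell|\ge1-\rho$ as $k\to\infty$.

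Choose $\bar x$ with $T_J\bar x=0$ and $(T\bar x)_i\ne0$ for $i\notin J$. Let $p^0$ vanish on $J$ and equal $\mu\sgn(T\bar x)$ elsewhere. Solve $\theta T_Jx^0=(Mp^0)_J$ and add a large multiple of $\bar x$ to $x^0$. For $x$ near $x^0$, condition \eqref{eq:kkt} then holds with $p_J=\theta M_{JJ}^{-1}T_J(x-x^0)$ and $p=p^0$ outside $J$. So on a nonempty open set, $P_\gamma$ has the Jacobian
\begin{equation}\label{eq:jac}
I_d-\theta\,T_J^\tT M_{JJ}^{-1}T_J .
\end{equation}
On a smaller open set, every unit of the network stays in one affine branch of $S_\tau$, with slope $0$ or $1$. Thus each entry of \eqref{eq:jac} is a sum of products of weights along paths. A path uses each connection at most once, so $Q$ times the entry is an algebraic integer.

2.~For a finite set $A$ of nonnegative integers with $0\in A$, define $\tau(A)\ge0$ by $(M_{AA}^{-1})_{00}=1/(\beta_0-\tau(A))$. Call $A$ \emph{regular} if it contains none of $1,\dots,\ell-1$. For regular $A,A'$ and $J=A\cup(-A')$, the positive and negative parts of $J$ are not coupled. Taking the Schur complement gives
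\begin{equation}\label{eq:cauchy}
(M_{JJ}^{-1})_{00}=\frac1{\beta_0-\tau(A)-\tau(A')} .
\end{equation}
In particular, $\tau(A)<\beta_0/2$ for regular $A$. Only the shift $0\in J$ is nonzero at the sample $j$, so the entry $(j,j)$ of \eqref{eq:jac} is $1-\theta a_j^2(M_{JJ}^{-1})_{00}$. Let $q_0$ be the denominator of $1/(\theta a_j^2)$. By Step~1, $q_0Q$ times \eqref{eq:cauchy} is an algebraic integer whenever $d\ge\operatorname{diam}J+3\ell$.

3.~Next we produce exponentially many values $\tau(A)$. The set $\{0\}\cup(A+\ell)$ is regular, and its value is $\phi(\tau(A))$ with $\phi(\tau)\coloneqq\beta_\ell^2/(\beta_0-\tau)$. This M\"obius map has an attracting fixed point $\tau^*\in(0,\beta_0/2)$ and the repelling fixed point $\beta_0-\tau^*$. We need a second operation on regular sets that acts on $\tau$ by a nonconstant M\"obius map $\psi$ with $\psi(\tau^*)\ne\tau^*$.

If $0<|\beta_\sigma|\ne|\beta_\ell|$ for some $0<\sigma<\ell$, we take $A\mapsto\{0\}\cup(A+\sigma)$, for which $\psi=(\beta_\sigma/\beta_\ell)^2\phi$. Otherwise, (A1) provides $0<\sigma<\ell$ with $|\beta_\sigma|=|\beta_\ell|\ge|\beta_{\ell-\sigma}|$, and we take $A\mapsto\{0,\sigma\}\cup(A+\ell)$. With $\omega\coloneqq\beta_0-\tau$, eliminating the indices $\sigma$ and $\ell$ in either order gives
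\[
\psi(\tau)=\frac{\beta_\sigma^2}{\beta_0}+\frac{(\beta_\ell-\beta_\sigma\beta_{\ell-\sigma}/\beta_0)^2}{\omega-\beta_{\ell-\sigma}^2/\beta_0}
=\phi(\tau)+\frac{(\beta_\sigma-\beta_\ell\beta_{\ell-\sigma}/\omega)^2}{\beta_0-\beta_{\ell-\sigma}^2/\omega}.
\]
At $\tau^*$ we have $\beta_0>\omega>|\beta_\ell|$, so both squared differences and all denominators are positive. The first expression shows that $\psi$ is nonconstant, and the second that $\psi(\tau^*)\neq\tau^*$.

The values $\phi^k(0)$ belong to regular sets and tend to $\tau^*$. Hence $\phi(\psi(\tau^*))$ lies in $[0,\beta_0/2]$, and it differs from both fixed points of $\phi$. Choose a compact interval $U$ centered at $\tau^*$ so small that $\phi(U)\subset U$, that $\phi(\psi(U))$ avoids $U$ and the repelling point, and that
\[
\omega_0\coloneqq\min_{s,t\in U}(\beta_0-s-t)\ge2|U| .
\]
For a large fixed $k$, the maps $\phi^k$ and $\phi^{k+1}\circ\psi$ send $U$ injectively into disjoint subsets of $U$. Apply all their compositions of length $m$ to one value $\phi^{k_0}(0)\in U$. We obtain $N=2^m$ distinct numbers $\tau_1,\dots,\tau_N\in U$, which belong to regular sets of diameter $O(m)$. Thus Step~2 applies to all pairs of them, with $m$ proportional to $d$.

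4.~The numbers $c_{il}\coloneqq1/(\beta_0-\tau_i-\tau_l)$ lie in a fixed number field $\mathbb F$, say of degree $r$. By Cauchy's formula, $\Delta\coloneqq\det(c_{il})$ satisfies
\[
0<|\Delta|=\frac{\prod_{i<l}(\tau_i-\tau_l)^2}{\prod_{i,l}(\beta_0-\tau_i-\tau_l)}\le2^{-N(N-1)}\omega_0^{-N}.
\]
To bound its conjugates we use three elementary properties of the logarithmic Weil height $\mathrm h$, see \cite{BG}. A fixed M\"obius map with algebraic coefficients increases $\mathrm h$ by $O(1)$. Next, $\mathrm h(s+t)\le\mathrm h(s)+\mathrm h(t)+\log2$. Finally, all conjugates of $s\in\mathbb F$ have modulus at most $e^{r\mathrm h(s)}$. It follows that $\mathrm h(c_{il})=O(m)$, so all conjugates of $\Delta$ are bounded by $N!\,e^{O(mN)}=e^{O(mN)}$.

The nonzero algebraic integer $(q_0Q)^N\Delta$ has a norm of modulus at least one. Therefore
\[
1\le(q_0Q)^{rN}\,2^{-N(N-1)}\,e^{O(mN)},
\]
that is, $r\log Q\ge2^m\log2-O(m)$. This proves the assertion.
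\end{proof}

\subsection{Spline and Wavelet Frames}

The B-spline framelets of order $\ell$ of Ron and Shen \cite{RS} have the filters
\[
2^{-\ell}\binom{\ell}{k}^{1/2}(1+z)^{\ell-k}(1-z)^k,\qquad k=0,\dots,\ell .
\]
For wavelet frames, let $H$ be a real polynomial of odd degree $N$ with $H(0)\neq0$, $H(1)=1$ and $|H(z)|^2+|H(-z)|^2=1$ for $|z|=1$, for instance a Daubechies filter \cite{Daub}. Put $G(z)\coloneqq z^NH(-1/z)$ and $H_s(z)\coloneqq\prod_{0\le i<s}H(z^{2^i})$. The undecimated wavelet frame with $r\ge1$ levels has the filters $H_r(z)$ and $H_s(z)G(z^{2^s})$, $s=0,\dots,r-1$. Both families satisfy \eqref{eq:uep}.

\begin{proposition}\label{prop:frames}
The B-spline framelets of order $\ell\ge2$ are admissible. An undecimated wavelet frame is admissible unless $r=1$ and $H(z)=(1+z^N)/2$.
\end{proposition}

\begin{proof}
For the framelets, let $a$ and $b$ be the filters with $k=0$ and $k=1$. Then \eqref{eq:sign} holds, and (A1) follows from the positivity of $a$. All elements of $\operatorname{span}\{a,b\}$ vanish at $z=-1$, so none is an impulse. Since the filters are linearly independent and have full length, (A2) follows.

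For the wavelet frames, take $a=H_r$ and $b(z)=H_{r-1}(z)G(z^{2^{r-1}})$. The product of the first and last coefficient of $G$ is the negative of that of $H$, which gives \eqref{eq:sign}. The orthogonality relation for $H$ yields $\|a\|_2^2=2^{-r}$. If (A1) fails, then
\[
1=a(1)^2=2^{-r}+2a_0a_\ell\le2^{-r}+a_0^2+a_\ell^2\le2^{1-r},
\]
and this forces the excluded case.

It remains to check (A2). For $r=1$ there is no third filter, and $\sqrt2a$ and $\sqrt2b$ are orthonormal. The projections of $e_0$ and $e_\ell$ onto their span have squared norm $2(a_0^2+a_\ell^2)$, which is less than one by (A1). For $r\ge2$, every element of the span is divisible by $H_{r-1}$. It therefore vanishes at $z=-1$ and is not an impulse. If it were a shift of $H_s(z)G(z^{2^s})$ with $s\le r-2$, then $H(z^{2^s})$ would divide a shift of $G(z^{2^s})$. This contradicts $H(-1)=0\ne G(-1)$.
\end{proof}

Consequently, Theorem~\ref{thm:lower} and Corollary~\ref{cor:law} apply to all these frames. Theorem~\ref{thm:digits} applies to those with algebraic filters, which include the spline and Daubechies cases.

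\begin{example}
The piecewise linear framelet has the filters
\[
a=\tfrac14(1,2,1),\qquad b=\tfrac{\sqrt2}4(1,0,-1),\qquad\tfrac14(1,-2,1),
\]
so that $\ell=2$ and $\alpha=\frac14$. By Theorem~\ref{thm:source}, $\prox_f$ is a network of depth $1$ and fan-in $8$ for every signal length. For $\gamma\neq1$, Theorem~\ref{thm:lower} gives
\[
E_\gamma(L,W)\ge\frac\mu4\Bigl(\frac{\rho^2}{3072}\Bigr)^m,\qquad m=\lceil(L+1)\log_2(3W)\rceil,\quad d\ge4m+6 .
\]
Take $d=2^{16}$ and allow a fan-in of $10^9$. By \eqref{eq:exact}, an exact network for $\prox_{\gamma f}$ with any $\gamma\ne1$, or for the solution of \eqref{eq:analysis}, needs more than $500$ layers.
\end{example}

\end{document}
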